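# On the Convergence Rate of Datalog° beyond Stable Semirings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Datalog° expresses recursion with aggregation by interpreting Datalog rules over a commutative semiring. Over a $p$-stable semiring, naïve evaluation always converges, in $O((p+1)n)$ steps, where $n$ is the number of ground IDB atoms. Many common semirings are not stable, including those for counting and for shortest paths with negative costs. Over them some programs converge and others do not, and bounds based on stability do not say how long to wait.

This paper determines the waiting time, up to logarithmic factors, for every naturally ordered commutative semiring. Suppose that every one-variable recursion $x=ux+c$ that converges does so within $p\ge1$ steps. We prove that every convergent program then converges within $O(pn\log^2(2pn))$ steps, and within $O(pn\log(2pn))$ steps if it is linear. If some one-variable recursion takes exactly $p$ steps, then some linear program takes $pn$ steps. Without the natural order, the bound for general programs fails.

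## 1 Introduction

Abo Khamis, Ngo, Pichler, Suciu and Wang [1] introduced Datalog° to give recursive queries with aggregates a least fixpoint semantics. A program is evaluated by starting from zero and applying its rules until nothing changes. The basic questions are whether this process stops, and how soon.

For stable semirings both questions are settled. Every program converges, and [1] gave an exponential bound on the number of steps. Im, Moseley, Ngo and Pruhs proved a cubic bound for linear programs [6], and then a polynomial bound for all programs [7]. Frisk et al. [3] obtained the optimal linear bound.

One motivation for such bounds is to detect runaway computations [3]. Yet runaway computations occur only over unstable semirings, where the bounds do not apply. The model for what is needed there is the Bellman–Ford test: if distances are still changing after $n$ rounds, they will change forever.

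This paper asks which semirings admit such a cutoff, and how large it must be. An obvious necessary condition is that a cutoff exist for linear recursions in one variable. We show that over naturally ordered commutative semirings this condition is sufficient, and that the cutoff is then nearly linear in $n$.

### 1.1 Background

We work with grounded programs over a commutative semiring $(S,+,\cdot,0,1)$. A *program* has a set $V$ of $n$ ground IDB atoms and a finite list of rules
$$X_j \text{ :- } a\cdot X_{j_1}\cdots X_{j_d}\qquad(a\in S,\ d\ge0).$$
The atom $j$ is the *head*, and $j_1,\dots,j_d$ form the *body*. The program is *linear* if always $d\le1$. Its immediate consequence operator $f:S^n\to S^n$ adds up, for each atom, the right-hand sides of the rules with that head.

Naïve evaluation computes $x^{(0)}=0$ and $x^{(t+1)}=f(x^{(t)})$. The program *converges* if $x^{(t+1)}=x^{(t)}$ for some $t$, and the least such $t$ is its *convergence rate*.

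Write $a\le b$ if $a+e=b$ for some $e\in S$. The semiring is *naturally ordered* if $\le$ is antisymmetric. The iterates then increase, and a convergent program reaches its least fixpoint. The semiring is *$p$-stable* if $1+u+\dots+u^p=1+u+\dots+u^{p+1}$ for all $u$. Such semirings are naturally ordered (see [3, Lemma 3.1]).

**Theorem 1** ([3]). *Every program with $n$ atoms over a $p$-stable commutative semiring converges within $(2p+2)n$ steps.*

Stability requires every one-variable recursion to converge. We constrain only those that do.

**Definition 2.** Let $p\ge1$. A semiring is *$p$-decisive* if, for all $u,c\in S$, the program $x=ux+c$ either converges within $p$ steps or does not converge.

**Example 3.** A $p$-stable semiring is $(p+1)$-decisive. The following naturally ordered semirings are decisive but not stable.

- $\mathbb N$, $\mathbb R_{\ge0}$ and the provenance polynomials $\mathbb N[X]$ are 1-decisive, because convergence forces $uc=0$. The semiring $\mathbb N\cup\{\infty\}$ is 2-decisive.
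- The semiring of the $k$ smallest costs, with costs of either sign, is $k$-decisive. If $c\neq0$ and $u$ contains a negative cost, the recursion diverges. If $u$ contains none, then $u$ lies in the $(k-1)$-stable semiring $\mathsf{Trop}^+_{k-1}$ of [1].
- Convex polyhedra in $\mathbb R^d$, under closed convex hull and Minkowski sum, are 2-decisive. For nonempty $u$ and $c$, all iterates from the second on have the same recession cone. Convergence forces $u$ into that cone, and then the second iterate is a fixpoint.

Products and subsemirings of $p$-decisive semirings are $p$-decisive.

### 1.2 Our Results

Throughout, $\ell=\lceil\log_2(2pn)\rceil$. We have not optimized constants.

**Theorem 4.** *Let $S$ be a naturally ordered, commutative, $p$-decisive semiring. Every convergent program over $S$ with $n$ atoms converges within $2^{13}pn\ell^2$ steps. If the program is linear, it converges within $2^{11}pn\ell$ steps.*

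The bound does not depend on the number of rules, their degrees or their coefficients. It gives a termination test: run the program for that many steps, and check whether one more step changes anything.

Section 5 gives a lower bound of $pn$ that holds for each semiring individually. Together the two bounds yield the following.

**Corollary 5.** *Let $S$ be a naturally ordered commutative semiring with $0\ne1$. Let $p$ be the supremum of the rates of the convergent programs $x=ux+c$, and let $\mathrm{rate}_S(n)$ be the supremum of the rates of all convergent programs with $n$ atoms. If $p=\infty$, then $\mathrm{rate}_S(n)=\infty$ for all $n\geq 1$. Otherwise*
$$pn\ \le\ \mathrm{rate}_S(n)\ \le\ 2^{13}pn\ell^2 .$$

On stable semirings, Theorem 1 remains sharper than Theorem 4. What is new is that a near-linear bound survives without stability. The natural order cannot also be dropped: $\mathbb F_2$ is 1-decisive but has convergent programs of rate $2^n-1$.

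We now outline the proof. The iterates are sums over derivation trees. Earlier proofs show that a deep tree is absorbed by trees that use fewer of its cycles. Here that is false. Over $\mathbb N\cup\{\infty\}$, the program $x=2x+1+y$, $y=\infty$ converges although $1+2+4+\cdots$ does not. Before using the hypothesis, we must build a one-variable recursion that converges, and this requires putting a multiple of the whole fixpoint into its constant term. Each use of the hypothesis therefore brings new deep trees back in.

Section 3 controls this process while ignoring multiplicities. It bounds the occurrences of one atom after another, using a potential that limits both the depth and the number of long branches. The trees that come back in contain some cycle arbitrarily often. Copies of that cycle can carry other cycles to the root, where a single recursion disposes of all of them. The conclusion is that the fixpoint is at most an integer multiple of an early iterate.

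Section 4 removes the integer multiple, on which we have no bound. We arrange that every long path contains pieces that can be reordered without changing their weight. A recursion built from these pieces doubles multiplicities in each step, so it eventually exceeds any fixed multiple. It therefore converges, and hence converges within $p$ steps.

## 2 Preliminaries

In Sections 2–4, $S$ is naturally ordered, commutative and $p$-decisive. We fix a convergent program, its limit $T$, and an integer $K$ with $x^{(K)}=T$.

**Comparisons.** Write $a\ll b$, read "$b$ absorbs $a$", if $a+b=b$. Write $a\preceq b$ if $a\le Nb$ for some integer $N\ge1$. Both relations are preserved when the two sides are multiplied by the same element. A finite sum of elements that are $\ll b$ is again $\ll b$, and likewise for $\preceq$. Moreover,
$$a'\preceq a\ll b\le b'\quad\Longrightarrow\quad a'\ll b', \tag{1}$$
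because $b\le a'+b\le Na+b=b$.

Put $u^{[t]}=1+u+\dots+u^{t-1}$. The $t$-th iterate of $x=ux+c$ is $u^{[t]}c$. This recursion converges exactly when $u^tc\ll u^{[t]}c$ for some $t$. If it does, then
$$u^{[t]}c\le u^{[p]}c\ \text{ for all }t,\qquad u^tc\ll u^{[p]}c\ \text{ for all }t\ge p. \tag{2}$$

**Trees and forests.** A *tree at $j$* consists of a root carrying a rule with head $j$ and, for each position in the body, a tree at the atom in that position. The *label* of a node is the head of its rule. The *weight* $\Phi(\tau)$ of a tree $\tau$ is the product of the coefficients of its rules. Its *height* is the largest number of nodes on a path from the root. By induction, $x_j^{(t)}$ is the total weight of the trees at $j$ of height at most $t$.

Let $G$ be the digraph on $V$ with one edge for each rule and body position, leading from the head to the atom in that position. A downward path in a tree spells a walk in $G$.

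A *forest* at a list $\rho=(j_1,\dots,j_r)$ is a list of trees at these atoms. Its weight is the product of their weights, and we put $T_\rho=T_{j_1}\cdots T_{j_r}$. Every finite set $X$ of forests at $\rho$ has total weight $\Phi(X)\le T_\rho$. We call $X$ *complete* if equality holds. A forest outside some complete set has weight $\ll T_\rho$. In particular, this holds for every forest containing a tree of height greater than $K$.

**Wedges.** A *context* is a tree in which one subtree has been replaced by a *hole* with the same label. Its *spine* is the path from the root to the hole. The subtrees hanging off the spine are its *side trees*. A *wedge at $j$* is a context whose root and hole are both labelled $j$. The bare hole is the *trivial* wedge, of weight 1. Juxtaposition denotes substitution into the hole.

A wedge $D$ at $j$ can be inserted at any node labelled $j$, and this multiplies the weight by $\Phi(D)$. Since distinct trees $\tau$ give distinct trees $D\tau$,
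$$\Phi(D)\,T_j\le T_j. \tag{3}$$

A tree is *simple* if no label repeats along a downward path, so that its height is at most $n$. A wedge is *simple* if its spine spells a simple cycle and its side trees are simple.

In a tree that is not simple, take a lowest node that has a descendant with the same label. The wedge between these two nodes is simple, and so is the subtree at the lower one. Cutting out such wedges repeatedly makes the tree simple. A context is *simplified* by doing this to its side trees and then cutting simple cycles out of its spine until none remains. Applied to a wedge, this decomposes it entirely into simple wedges.

We use the following case of a theorem of Esparza [2]. A multiset of rules forms a wedge at $j$ provided that each atom occurs equally often in heads and in bodies, and each head is reachable from $j$ along edges belonging to these rules.

**Lemma 6.** *Let $D$ and $E$ be wedges at $j$, and suppose every rule of $D$ occurs in $E$. Then there is an $r$ such that $\Phi(E)^{rs}T_j\le\Phi(D)^sT_j$ for all $s$.*

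*Proof.* Take the rules of $r$ copies of $E$ and remove those of $D$. For large $r$, every rule of $E$ remains. Esparza's theorem gives a wedge $E'$ at $j$ with $\Phi(E)^r=\Phi(D)\Phi(E')$. Apply (3). ∎

All our convergent recursions come from the next lemma. Sums of weights may contain repetitions.

**Lemma 7.** *Let $\rho$ begin with $j$. Let $u$ be a finite sum of weights of nontrivial wedges at $j$, and let $c$ be a finite sum of weights of forests at $\rho$. Suppose that*
$$u^s\preceq eg\qquad\text{and}\qquad e\,T_\rho\le u^{[t]}c$$
*for some $e\in S$, some $s,t\geq 0$, and some finite sum $g$ of weights of wedges at $j$. Then $x=ux+c$ converges.*

*Proof.* Let $r\ge\max(t,s+K)$. The element $gu^{r-s}c$ is a sum of weights of forests whose first tree has height greater than $K$, so it is absorbed by $T_\rho$. Hence
$$u^rc\preceq egu^{r-s}c\ll eT_\rho\le u^{[r]}c,$$
and (1) applies. ∎

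**Corollary 8.** *Let $u$ be a finite sum of weights of nontrivial wedges at $k$, and let $\tau$ be a tree at $k$. For all $r,s\ge0$,*
$$u^r\Phi(\tau)\le u^{[p]}\Phi(\tau)+u^{[p]}u^sT_k .$$

*Proof.* Apply Lemma 7 with $c=\Phi(\tau)+u^sT_k$, $e=u^s$ and $g=1$. Then use (2). ∎

Thus $u$ behaves like a stable element, up to an error term containing as many wedges as we wish.

## 3 Upper Bounding the Convergence up to Multiplicities

Let $\chi=1$ if the program is linear, and $\chi=6\ell$ otherwise. This section proves the following.

**Lemma 9.** *For every atom $j$ we have $T_j\preceq x_j^{(h)}$, where $h=2^9pn\ell\chi+3pn$.*

When addition is idempotent, $\preceq$ coincides with $\le$, so Lemma 9 already gives Theorem 4. We use the parameters
$$L=2^7pn\chi,\qquad \theta=2^{1/L},\qquad q=64p\ell\chi,\qquad B_m=2(m+1)(n+p)\,\theta^{2qm}.$$
Since $\theta^{2qn}=2^\ell$ and $2(n+1)(n+p)\le(2pn)^3$, we have $B_m\le2^{4\ell}$ for $0\le m\le n$.

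### 3.1 Marked Forests

A *chain at $k$* is a tree $D_1\cdots D_r\tau$, where $r\ge0$, each $D_i$ is a simple wedge at $k$, and $\tau$ is a simple tree at $k$.

**Definition 10.** Let $Q\subseteq V$. A *$Q$-marked forest* is a forest with a set of marked nodes, none an ancestor of another, such that:

- (M1) every node that is neither a mark nor an ancestor or descendant of a mark is the root of a simple tree;
- (M2) the subtree at each mark either has height at most $3pn$ or is a chain at an atom of $Q$.

The *depth* of a node is the number of its proper ancestors with labels outside $Q$. The *potential* is the sum of $\theta^{\mathrm{depth}}$ over all marks.

The atoms in $Q$ are those whose occurrences we have not yet bounded. Call a subset of $S$ *closed* if it is closed under finite sums and downward closed under $\preceq$. Let $\mathcal M_\rho(Q,B)$ be the smallest closed set containing the weights of all $Q$-marked forests at $\rho$ of potential at most $B$.

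**Lemma 11.** *For all $Q\subseteq V$ and all lists $\rho$, we have $T_\rho\in\mathcal M_\rho(Q,B_{n-|Q|})$.*

Lemma 9 follows by taking $Q=\emptyset$ and $\rho=(j)$. Every mark then has depth at most $4\ell L$, so (M1) and (M2) bound the height by $4\ell L+3pn=h$.

We prove Lemma 11 in Section 3.3, after three combinatorial lemmas. The first says that adding nodes with labels in $Q$ above a marked forest costs little, however many are added.

**Lemma 12.** *Suppose a forest $F$ consists of a top part, all of whose nodes have labels in $Q$, with the trees of a $Q$-marked forest $F'$ attached below it. Then some $Q$-marked forest has the same root labels and weight as $F$, and its potential exceeds that of $F'$ by at most $2n$.*

*Proof.* Keep the marks of $F'$; their depths are unchanged. Call a node *loose* if it comes from the top part or from a tree of $F'$ without marks, and it is neither a mark nor an ancestor or descendant of one. Descendants of loose nodes are loose, and only loose nodes can violate (M1). No label outside $Q$ repeats on the path from a root to a loose node. The following operation preserves these facts.

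Take a lowest loose node $\alpha$ that has a descendant $\beta$ with the same label $k$. Then $k\in Q$, the wedge between $\alpha$ and $\beta$ is simple, and the subtree at $\beta$ is simple.

- If we have not yet created a mark labelled $k$, mark $\beta$.
- Otherwise, cut out the wedge and add it to the chain at that mark, keeping the mark at the root of the chain.

Each operation reduces the number of loose nodes and leaves the depths of existing marks unchanged. When no operation applies, (M1) and (M2) hold. We have created at most $n$ marks, each of depth at most $n$. They contribute at most $n\theta^n\le2n$. ∎

### 3.2 Bounding the Occurrences of One Atom

Fix $\rho$. Call a set $\mathcal J\subseteq S$ *stable at $k$* if it has the following property. Let $F$ be a forest at $\rho$ with a node labelled $k$, and let $D_1,\dots,D_r$ be nontrivial wedges at $k$. Suppose that $\pi\Phi(F)\in\mathcal J$ for every product $\pi$ of fewer than $p$ of the weights $\Phi(D_i)$, with repetitions and the empty product allowed. Then $\Phi(D_1)\cdots\Phi(D_r)\Phi(F)\in\mathcal J$.

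**Lemma 13.** *Let $k\in Q$, let $B\le2^{4\ell}$, and let $\mathcal J$ be closed and stable at $k$. If $\mathcal J$ contains $\mathcal M_\rho(Q\setminus\{k\},\theta^qB)$, then it contains $\mathcal M_\rho(Q,B)$.*

*Proof.* Let $F$ be a $Q$-marked forest at $\rho$ of potential at most $B$. We show $\Phi(F)\in\mathcal J$ by lexicographic induction on three quantities:

1. the potential, which takes only finitely many values up to $B$;
2. the number of nodes labelled $k$ that are proper ancestors of marks;
3. the number of marks labelled $k$ whose subtree has height greater than $3pn$.

*Case 1: some mark $\alpha$ has more than $q$ proper ancestors labelled $k$.* Consecutive such ancestors delimit at least $q$ wedges. The *length* of such a wedge is the depth of its hole relative to its root. Its *mass* is the sum of $\theta^{\mathrm{depth}}$ over the marks inside it, again with depth relative to its root.

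Classify each of these two numbers as either zero or lying in an interval $[2^i,2^{i+1})$ with $i\ge0$. Lengths are at most $4\ell L$, so there are at most $2+\log_2(4\ell L)\le16\ell$ length classes. There are at most $4\ell+2\le6\ell$ mass classes, and for a linear program all masses are zero. Thus there are at most $16\ell\chi=q/(4p)$ combined classes.

Some $4p$ wedges therefore share both classes. Call them $D_1,\dots,D_{4p}$, from top to bottom. Their lengths lie in $[\lambda,2\lambda]$ and their masses in $[\mu,2\mu]$, for some $\lambda,\mu\ge0$. Let $\delta$ be the depth of the root of $D_{2p+1}$.

Cut out all $4p$ wedges. Where $D_{2p+1}$ was, insert any sequence of fewer than $p$ of them, with their marks and with repetitions allowed. The result is $Q$-marked, since all the spines involved lie above $\alpha$ and side trees are copied intact. We compare its potential with that of $F$.

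Above the insertion point we removed length at least $2p\lambda$, and we inserted length at most $2(p-1)\lambda$. So no surviving mark becomes deeper, and $\alpha$ becomes shallower if $\lambda>0$. Each inserted wedge has its root at depth at most $\delta$, so the inserted marks contribute at most $2(p-1)\mu\theta^\delta$. The removed marks of $D_{2p+1},\dots,D_{4p}$ contributed at least $2p\mu\theta^\delta$.

Hence the potential strictly decreases unless $\lambda=\mu=0$. If $\lambda=\mu=0$, the potential is unchanged and quantity 2 decreases, because each of these wedges contributes exactly one node to it. By induction, all the resulting forests have weights in $\mathcal J$. Stability at $k$ gives $\Phi(F)\in\mathcal J$.

*Case 2: some mark labelled $k$ has a subtree of height greater than $3pn$.* This subtree is a chain. Replacing its wedges by any sequence of fewer than $p$ of them gives a subtree of height at most $pn$. This decreases quantity 3 and preserves quantities 1 and 2. Apply induction and stability at $k$.

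If neither case applies, then $F$ is $(Q\setminus\{k\})$-marked. Counting ancestors labelled $k$ increases the depth of each mark by at most $q$, so the new potential is at most $\theta^qB$. ∎

### 3.3 The Induction

Call a wedge *basic* if it satisfies two conditions:

- no label occurs more than three times on its spine, not counting the hole;
- its side trees are simple, with at most one exception, which has height at most $3n$.

There are finitely many basic wedges, and the trivial wedge is basic. Basic wedges serve to carry simple wedges to the root.

**Lemma 14.** *Let $E$ be a wedge at $j$, and let $D$ be a simple wedge at $k$ all of whose rules occur in $E$. There is a basic wedge $A$ at $j$, using only rules of $E$, into which $D$ can be inserted so that the result is again basic.*

*Proof.* Choose a node $\beta$ of $E$ labelled $k$. If $\beta$ is on the spine, split $E$ there into two contexts, and simplify them to $E_1$ and $E_2$. Both $A=E_1E_2$ and $E_1DE_2$ are basic.

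Otherwise, $\beta$ lies in a side tree of a spine node $\alpha$. Simplify the contexts above and below $\alpha$, and make the other side trees of $\alpha$ simple. Split the remaining side tree at $\beta$ into a context and a tree, and simplify these to $E_3$ and $\tau$. This defines $A$. The exceptional side tree is $E_3\tau$ before the insertion and $E_3D\tau$ after it. Both have height at most $3n$. ∎

We prove Lemma 11 by downward induction on $Q$. Fix $Q$, put $m=n-|Q|$, and assume Lemma 11 for all proper supersets of $Q$. The main step is the following.

**Lemma 15.** *Let $\rho$ begin with an atom $j\notin Q$. For every basic wedge $C$ at $j$ there is an $s$ such that $\Phi(C)^sT_\rho\in\mathcal M_\rho(Q,B_m-2n)$.*

*Proof.* The *width* of a basic wedge at $j$ is the number of distinct labels outside $Q$ on its spine, including the hole. It lies between 1 and $m$. We use downward induction on the width $\omega$ of $C$.

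For each wider basic wedge $C'$ at $j$, take the element $\Phi(C')^{s'}T_\rho$ supplied by induction. Let $z$ be the sum of these elements. Then $z\in\mathcal M_\rho(Q,B_m-2n)$. By (3), $\Phi(D)z\le z$ for every wedge $D$ at $j$.

Call a basic wedge at $j$ *light* if its width is at most $\omega$. Put
$$u=\sum_{A\text{ light},\ CA\text{ nontrivial}}\Phi(CA),\qquad B'=2m(n+p)\,\theta^{2qm-q\omega}.$$
Let $\mathcal I$ be the set of all $y\in S$ such that
$$\Phi(C)^sy\preceq u^{[t]}(c+z)$$
for some $s,t$ and some finite sum $c$ of weights of $Q$-marked forests at $\rho$ of potential at most $B'$.

We have $\Phi(C)\Phi(A)\le1+u$ for every light $A$, including the trivial one. Consequently, the exponent $s$ in this definition can always be increased, $\mathcal I$ is closed, and $\mathcal I$ is preserved by multiplication by weights of light wedges. It contains $z$ and $\mathcal M_\rho(Q,B')$.

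**Claim.** *Let $E$ be a wedge at $j$ in which at least $\omega$ distinct labels outside $Q$ occur, counting the hole. Then $\Phi(E)^sT_\rho\in\mathcal I$ for all large $s$.*

By (3), one value of $s$ suffices. We use downward induction on the set $R$ of rules occurring in $E$. Let $W$ be the set of labels of $E$.

If some basic wedge at $j$ with rules in $R$ is not light, Lemma 6 gives $\Phi(E)^sT_\rho\le z$ for large $s$, and we are done. So assume that all these wedges are light, and let $E_0$ be their concatenation. Decomposing $E$ into simple wedges and applying Lemma 14 shows that the set of rules of $E_0$ is exactly $R$. Define
$$\mathcal J=\{y:\Phi(E_0)^sy\in\mathcal I\text{ for some }s\}.$$
This set contains $\mathcal I$, and it is closed because $E_0$ is a concatenation of light wedges. By Lemma 6, it suffices to show that $T_\rho\in\mathcal J$. We do this in three steps.

*Step 1: $\mathcal J$ is preserved by multiplication by the weight of any wedge $D$, at any atom, with rules in $R$.* We may assume that $D$ is simple. The wedge $A$ from Lemma 14 is one of the factors of $E_0$. Inserting $D$ into it gives another basic wedge with rules in $R$, which is therefore light. So $\Phi(E_0)\Phi(D)$ is a product of weights of light wedges, and multiplication by it preserves $\mathcal I$.

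*Step 2: $\mathcal J$ is stable at every $k\in W$.* Take $F$ and $D_1,\dots,D_r$ as in the definition. By Step 1, we may discard the $D_i$ whose rules all lie in $R$. So assume that each $D_i$ uses a rule outside $R$. If $r=0$, there is nothing to prove.

Inserting $D_i$ into $E_0$ gives a wedge whose set of rules strictly contains $R$. By induction, there is an $s$ such that $\Phi(D_i)^sT_\rho\in\mathcal J$ for every $i$.

Let $\tau$ be a subtree of $F$ at $k$, and let $a$ be the weight of the rest of $F$. Substituting a complete set for $\tau$ shows that $aT_k\le T_\rho$. With $\bar u=\sum_i\Phi(D_i)$, Corollary 8 gives
$$\Phi(D_1)\cdots\Phi(D_r)\Phi(F)\ \le\ \bar u^{[p]}\Phi(F)+a\,\bar u^{[p]}\bar u^{rs}T_k .$$
The first summand lies in $\mathcal J$ by assumption. Each term in the expansion of $\bar u^{[p]}\bar u^{rs}$ contains some $\Phi(D_i)$ at least $s$ times. By (3), its contribution to the second summand is at most $\Phi(D_i)^sT_\rho$. So the second summand also lies in $\mathcal J$.

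*Step 3: $T_\rho\in\mathcal J$.* Let $w=|W\setminus Q|\ge\omega$. Then
$$\theta^{qw}B_{m-w}\le B'\le2^{4\ell}.$$
Starting from $\mathcal M_\rho(Q,B')\subseteq\mathcal J$, apply Lemma 13 once for each atom of $W\setminus Q$. This gives $\mathcal M_\rho(Q\cup W,B_{m-w})\subseteq\mathcal J$. Lemma 11 for $Q\cup W$ now gives $T_\rho\in\mathcal J$, proving the claim.

Apply the claim to $E=C$. For suitable $s,t,N$ and $c$ we obtain
$$\Phi(C)^sT_\rho\le u^{[t]}\cdot N(c+z).$$
Every term of $u$ contains $C$ as a factor. So Lemma 7, with $e=\Phi(C)^s$, shows that $x=ux+N(c+z)$ converges. By (2) and $uz\preceq z$,
$$\Phi(C)^sT_\rho\preceq u^{[p]}c+z .$$

It remains to place $u^{[p]}c$ in $\mathcal M_\rho(Q,B_m-2n)$. Each of its terms is obtained by putting at most $2(p-1)$ light wedges above the first tree of a $Q$-marked forest of potential at most $B'$. Mark the root of each exceptional side tree of these wedges. If the old first tree has no mark, mark its root as well. The result is $Q$-marked and has at most $2p$ new marks. The new spines contain at most $6p\omega\le q\omega$ nodes with labels outside $Q$. Its potential is therefore at most
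$$\theta^{q\omega}(B'+2p)\le\bigl(2m(n+p)+2p\bigr)\theta^{2qm}\le B_m-2n.\qquad∎$$

*Proof of Lemma 11.* Let $\rho$ be arbitrary. Consider the forests at $\rho$ whose trees have height at most $K$. In each, replace by holes the subtrees at the topmost nodes labelled outside $Q$. Grouping the forests by the remaining top part $P$ gives
$$T_\rho\le\sum_P\Phi(P)\,T_{\rho(P)},$$
where $\rho(P)$ lists the labels of the holes.

If $\rho(P)$ is nonempty, Lemma 15 for the trivial wedge gives $T_{\rho(P)}\in\mathcal M_{\rho(P)}(Q,B_m-2n)$. If $\rho(P)$ is empty, the same holds because the empty forest has weight 1 and potential 0. Lemma 12 now gives $T_\rho\in\mathcal M_\rho(Q,B_m)$. This also covers the base case $Q=V$, in which there are no holes. ∎

## 4 Removing the Multiplicities

This section proves the following lemma. Combined with Lemma 9, it bounds the convergence rate by $2^{10}pn\ell\chi+24pn$, which implies Theorem 4.

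**Lemma 16.** *If $h\ge1$ and $T_j\preceq x_j^{(h)}$ for every atom $j$, then $T=x^{(2h+18pn)}$.*

Put $\Lambda=6pn$. We first construct a complete set in which no path starts by going around one cycle too often.

**Lemma 17.** *Let $C$ be a simple cycle of $G$ starting at $v$. There is a complete set $X_C$ of trees at $v$ in which no path from the root spells $C^p$.*

*Proof.* Let $u$ be the total weight of the wedges with spine $C$ and side trees of height at most $K$. Let $c$ be the total weight of the trees at $v$ of height at most $K$ in which no path from the root spells $C$. The terms of $u^{[t]}c$ correspond to distinct trees, and for $t>K$ these include all trees at $v$ of height at most $K$. Lemma 7, with $e=1$ and $s=0$, and then (2) give $T_v\le u^{[p]}c$. Let $X_C$ consist of the trees counted in $u^{[p]}c$. ∎

Call a step of a walk *stale* if it uses the same edge as the most recent earlier step out of the same vertex. All other steps are *fresh*. A *run* is a maximal sequence of consecutive stale steps.

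Stale steps do not change which edge was most recently used out of any vertex. If we follow these edges from the starting vertex of a run, their times of last use increase until we return to that vertex. Hence a run winds around a single simple cycle $C$, which we consider up to rotation. A run of $r$ steps makes $\lfloor r/|C|\rfloor$ *turns*. Deleting whole turns does not change which of the other steps are stale.

The *level* of a node in a tree is the number of fresh steps on its path from the root. The node is *bad* if, for some $C$, the runs around $C$ on that path make at least $p$ turns in total.

**Lemma 18.** *For every atom $i$ there is a complete set of trees at $i$ with no bad node of level at most $\Lambda$.*

*Proof.* Assign to a tree the vector $(b_0,\dots,b_\Lambda)$, where $b_a$ counts its bad nodes of level $a$. Order these vectors lexicographically. This order is well founded. So it suffices to show that, in a complete set, a tree $\tau$ with nonzero vector can be replaced by finitely many trees with smaller vectors, keeping the set complete.

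Let $\alpha$ be a bad node of level $a\le\Lambda$ with no bad proper ancestor, and let $v$ be its label. Its path makes exactly $p$ turns around some cycle $C$ and fewer than $p$ around every other cycle. The last run of this path consists of whole turns around $C$. Rotate $C$ to start at $v$.

Cut out the wedges forming these $p$ turns, and replace the subtree at $\alpha$ by a hole. Call the resulting context $P$. We replace $\tau$ by the set $PX_C$.

Each removed wedge can be rotated, without changing its weight, into a wedge with spine $C$. Thus $\Phi(\tau)=\Phi(P)\Phi(\tau')$ for a tree $\tau'$ at $v$ in which a path from the root spells $C^p$. Since $\tau'\notin X_C$, its weight is absorbed by $T_v=\Phi(X_C)$. So $\Phi(\tau)\ll\Phi(PX_C)$, and the replacement preserves completeness.

Now consider a tree of $PX_C$. The nodes of $P$ keep their levels, and none of them becomes bad. The new nodes have level at least $a$. A new node of level exactly $a$ is reached from the hole by stale steps, which follow $C$. They make fewer than $p$ turns, and no earlier turns around $C$ remain, so this node is not bad. Therefore $b_a$ decreases and no earlier coordinate increases. ∎

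*Proof of Lemma 16.* Fix an atom $i$, put $Y=x_i^{(2h+3\Lambda)}$, and let $X$ be the complete set from Lemma 18. We show that $\Phi(\tau)\ll Y$ for every $\tau\in X$ of height greater than $\Lambda+h$. The other trees of $X$ have total weight at most $Y$. It will follow that $T_i=\Phi(X)\le Y\le T_i$.

Choose a path of $\Lambda+h$ edges from the root of $\tau$. Each side tree of this path, and the subtree at its end, has weight $\preceq x_k^{(h)}$, where $k$ is its label. By (1), it suffices to treat the trees obtained by replacing all these subtrees with trees of height at most $h$. So assume that $\tau$ has this form.

*Finding pieces that can be reordered.* Some label $v$ occurs at least $6p+1$ times among the first $\Lambda+1$ nodes of the path. Its first $6p+1$ occurrences delimit $6p$ wedges, which we group into $3p$ consecutive pairs.

Call a pair *dull* if both spines spell the same simple cycle. The second spine is then a turn around that cycle. So each cycle accounts for fewer than $p$ dull pairs. Two dull pairs with different cycles can exchange partners, after which neither is dull. Repeating this leaves at least $2p$ pairs that are not dull.

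Concatenate each such pair into one wedge. Let $D_1,\dots,D_p$ be the $p$ with the shortest spines. Each of these spines has at most $\Lambda/p$ edges. By commutativity,
$$\Phi(\tau)=\Phi(PD_1\cdots D_p\tau_0).$$
Here $P$ is a context with at most $\Lambda$ spine edges and side trees of height at most $h$. The tree $\tau_0$ has height greater than $h$ and at most $\Lambda+2h$.

Each $D_a$ has a *twin*: a different wedge with the same weight, spine length and side trees, whose spine also returns to $v$ exactly twice. If the two halves of $D_a$ have different spines, swap them. Otherwise their common spine is not a simple cycle, so it repeats a label $k\ne v$. In that case, move the wedge between two occurrences of $k$ from the spine of the first half to the spine of the second.

Let $U$ be the set consisting of the $D_a$ and their twins. Put $u=\Phi(U)$, and let $d$ be the sum of the distinct weights occurring in $U$. Every weight occurs at least twice, so
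$$2d\le u\preceq d. \tag{4}$$

*Choosing the constant term.* Call a tree *tall* if its height exceeds $h$. A tree has at most one expression $D\tau'$ with $D\in U$ and $\tau'$ tall. Indeed, the spine of $D$ must follow the unique tall child at each step, and it must stop at the second return to $v$.

Let $Z$ be the set of tall trees at $v$, of height at most $\Lambda+2h$, that have no such expression. Put $c=\Phi(Z)$. Write $U^*Z$ for the trees formed by a sequence of wedges from $U$ followed by a tree from $Z$. Every tall tree at $v$ of height at most $\Lambda+2h$ lies in $U^*Z$, and distinct such expressions give distinct trees. The terms of $\Phi(P)u^{[p]}c$ are therefore weights of distinct trees of height at most $3\Lambda+2h$. Hence
$$\Phi(P)\,u^{[p]}c\le Y. \tag{5}$$

*Showing that $x=ux+c$ converges.* Consider $h$ wedges from $U$ followed by a tree of height at most $h$. The resulting tree is tall. Remove these wedges from the top for as long as the remainder stays tall. What remains has height at most $\Lambda+h$. So it lies in $U^*Z$, and hence so does the whole tree. It follows that, for some $t$,
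$$d^hT_v\preceq d^hx_v^{(h)}\preceq u^{[t]}c .$$
Choose $r$ with $d^hT_v\le2^ru^{[t]}c$. By (4),
$$d^{h+r}T_v\le(2d)^ru^{[t]}c\le u^{[t+r]}c\qquad\text{and}\qquad u^{h+r}\preceq d^{h+r}.$$
Lemma 7, with $e=d^{h+r}$, shows that the recursion converges.

Finally, $\tau_0\in U^*Z$, so $\Phi(D_1\cdots D_p\tau_0)\le u^sc$ for some $s\ge p$. By (2) and (5),
$$\Phi(\tau)\le\Phi(P)u^sc\ll\Phi(P)u^{[p]}c\le Y .$$
Thus $\Phi(\tau)\ll Y$, as required. ∎

## 5 Lower Bounds

The first bound uses the familiar cycle construction. It completes the proof of Corollary 5.

**Proposition 19.** *If $x=ux+c$ has convergence rate $p\ge1$ over $S$, then for every $n\geq 1$ some linear program over $S$ with $n$ atoms has rate $pn$.*

*Proof.* Take $x_1=ux_n+c$ and $x_{i+1}=x_i$ for $1\le i<n$. By induction,
$$x_i^{(t)}=u^{[\lfloor(t+n-i)/n\rfloor]}c .$$
The last change occurs at atom $n$ in step $pn$. ∎

**Proposition 20.** *The field $\mathbb F_2$ is 1-decisive, and for every $n\geq 1$ it has a program with $n$ atoms and convergence rate $2^n-1$.*

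*Proof.* The recursion $x=ux+c$ converges within one step unless $u=c=1$, in which case it oscillates. Every map $\mathbb F_2^n\to\mathbb F_2^n$ is polynomial. Take the map that increments a binary counter and fixes the all-ones vector. ∎

We do not know whether the logarithmic factors in Theorem 4 are necessary.

## 6 Related Work

The closest results are the bounds for stable semirings in [1, 3, 6, 7]. Rearranging cycles by commutativity and then absorbing the result is the method of [6]. Applying stability to a sum of different cycles is the key idea of [3]. Corollary 8 replaces their parallel absorption lemma when stability is unavailable. Cutting out and reinserting wedges goes back to Parikh's theorem [10]; see [5] for an algebraic version and [7] for its use in bounding convergence. Luttenberger and Schlund [9] count rearrangements of derivation trees to analyze Newton's method without idempotence, and Section 4 draws on the same source of multiplicity.

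For algebraic path problems, stability conditions on the cycles of an instance are classical sufficient conditions for convergence [4]. Theorem 4 places no condition on cycles and assumes only that the instance converges.

Kühnrich, Schwoon, Srba and Kiefer [8] extend the Bellman–Ford test to polynomial systems over totally ordered idempotent semirings in which multiplication by nonzero elements preserves inequality. They need only $O(n)$ iterations. Direct arguments also give cutoffs for some individual semirings, such as $\mathbb N$. To our knowledge, no earlier result derives a polynomial cutoff from the behavior of convergent one-variable recursions alone.
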